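\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ev}[1]{u^{(#1)}}
\newcommand{\pv}[1]{\tilde u^{(#1)}}
\newcommand{\pl}{\tilde\lambda}
\newcommand{\header}[1]{\medskip\noindent\textbf{#1}}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{toytheorem}{``Theorem''}
\theoremstyle{definition}
\newtheorem{setting}{Setting}
\newtheorem{example}{Example}

\title{Uncounted: entrywise spectral analysis\\ by comparison with a random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eldridge, Belkin and Wang showed that in the sparse stochastic blockmodel the
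leading eigenvalues, and the entries of the leading eigenvectors, move far less
than classical perturbation bounds allow. We give a short proof of their
theorem. The main observation is that the moments of the rescaled noise are
dominated by those of a random graph of logarithmic degree, and powers of an
adjacency matrix are controlled by the maximum degree. This one comparison takes
the place of both the counting (or leave-one-out) argument and the spectral norm
theorem on which earlier proofs rest. The only results used without proof are
the inequalities of Weyl and Markov and basic linear algebra. The argument also
works in sparser graphs and gives smaller errors than the original.
\end{abstract}

\section{Introduction}

A spectral method reads its answer from the eigenvectors of an observed matrix
$M+H$, in the hope that they resemble those of the signal $M$. If the answer must
be right at every data point, the resemblance must hold in every coordinate. Let
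$M$ and $H$ be real symmetric $n\times n$ matrices. Write
$\lambda_1\ge\dots\ge\lambda_n$ and $\ev1,\dots,\ev n$ for the eigenvalues and
orthonormal eigenvectors of $M$, and $\pl_1\ge\dots\ge\pl_n$ and
$\pv1,\dots,\pv n$ for those of $M+H$. The classical estimates see $H$ only
through its spectral norm $\norm H$.

\begin{theorem}[Weyl's theorem \cite{Weyl}]
Every $t\le n$ satisfies $\abs{\pl_t-\lambda_t}\le\norm H$.
\end{theorem}

Its companion for eigenvectors, the Davis--Kahan theorem \cite{DK}, controls the
error in $2$-norm but does not say how the error is spread over the coordinates.
Eldridge, Belkin and Wang \cite{EBW} improved on both estimates for random $H$,
and their main probabilistic theorem, \cite[Theorem~3]{EBW}, gives the resulting
bounds for the stochastic blockmodel. They expand $\pv t$ in a Neumann series.
The difficulty then lies in bounding $\norm{H^ku}_\infty$ for a fixed vector $u$
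and for $k$ growing with $n$. We resolve it with the following principle, which
is made precise in Lemma~\ref{lem:compare}.

\begin{toytheorem}
If $X$ has independent centered entries bounded by $1$, then
$\norm{X^ku}_\infty$ is at most about $\Delta^k\norm u_\infty$, where $\Delta$
is the maximum degree of a random graph with edge probabilities $\E X_{ij}^2$.
\end{toytheorem}

The principle is effective because the edge probabilities are \emph{quadratic}
in $X$. Let $H$ be the noise in a graph of expected degree $d\ge\log n$.
Dividing $H$ by $\sqrt{d/\log n}$ brings the degrees of the comparison graph all
the way down to $O(\log n)$. Each multiplication by $H$ therefore costs a factor
of order $\sqrt{d/\log n}\cdot\log n=\sqrt{d\log n}$, whereas the eigenvalues of
the signal have order $d$.

Section~\ref{sec:sbm} states the theorem, and Sections~\ref{sec:values}
and~\ref{sec:vectors} contain its entire proof. The appendices are not needed
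for that proof. They treat the clustering algorithm of \cite{EBW} and the two
general eigenvector theorems of that paper, one of which needs a correction.

\header{Related work.}
Earlier proofs of entrywise bounds of this kind follow two main routes. The
first, which is closest to ours, is the Neumann expansion, used by Erd\H{o}s,
Knowles, Yau and Yin \cite{EKYY} and made into a general tool in \cite{EBW}. We
borrow the expansion from these papers, together with the use of high moments
for small powers of $H$ and of the spectral norm for large ones. In
\cite[Lemma~7.10]{EKYY} and in \cite{EBW}, the moments are bounded by sorting
tuples of indices according to their coincidences, weighing the number of free
indices against the number of distinct matrix entries, and counting the
resulting partitions. This costs $(\log n)^\xi$ for each power, with $\xi>1$.
Related moment bounds appear in \cite{MSC,TV}, and the concise treatment of
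Cape, Tang and Priebe \cite{CTP} takes such a bound as an assumption.

The second route is leave-one-out analysis; see Abbe, Fan, Wang and Zhong
\cite{AFWZ}, the exposition in \cite{CCFM}, and the refinements in
\cite{Lei,BV,LWW}. It introduces an auxiliary matrix for each coordinate,
compares its eigenvectors with the true ones, applies a concentration inequality
conditionally, and solves an inequality in which the unknown $\infty$-norm
appears on both sides. This route already reaches logarithmic degree, and
eigenvalue errors of constant order go back to \cite{FK} for dense graphs. What
we offer as new is thus the proof, not the rates. Both routes also import a
bound on $\norm H$ from random matrix theory. Our proof never classifies a tuple
of indices or leaves out a row, and it obtains the bound on $\norm H$ from the
same lemma as the entrywise bound.

The comparison has precedents. Bounding the higher moments of a bounded variable
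by its variance is the step behind Bennett's inequality \cite{Bennett}. Bandeira
and van Handel \cite{BvH}, and later Lata{\l}a, van Handel and Youssef
\cite{LvHY}, bound spectral norms by comparing trace moments with those of a
smaller random matrix, after grouping closed walks by shape. Mitra \cite{Mitra}
controls the top eigenvector of a random graph through the degrees of that graph
itself; see also \cite{LMZ}. We have not seen the maximum degree of a comparison
graph used to bound powers of the centered noise.

\header{Conventions and notations.}
Logarithms are natural, $n\ge3$, and $[n]=\{1,\dots,n\}$. A \emph{symmetric
random matrix} has independent, mean-zero entries on and above the diagonal. As
in \cite{EBW}, \emph{with high probability} means with probability tending to
one. The sign of $\pv t$ is chosen so that $\langle\pv t,\ev t\rangle\ge0$.
Statements from \cite{EBW} are quoted and numbered as in its arXiv version of
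June 2017.

\section{Application: the sparse blockmodel}
\label{sec:sbm}

We work in the setting of \cite{EBW}.

\begin{setting}[Sparse balanced blockmodel]
\label{set:sbm}
Fix a symmetric matrix $P\in[0,1]^{K\times K}$ with eigenvalues
$\mu_1>\dots>\mu_K>0$. For $n>K$, let $z:[n]\to[K]$ split the nodes into $K$
communities of equal size, and let $\rho=\rho(n)\in(0,1]$. Put
$M_{ij}=\rho P_{z(i),z(j)}$. The adjacency matrix $A$ is symmetric, with
independent entries $A_{ij}\sim\operatorname{Bernoulli}(M_{ij})$ for $i\le j$,
and $H=A-M$.
\end{setting}

\begin{theorem}
\label{thm:main}
In Setting~\ref{set:sbm} there are constants $C_0,C_1,C_2$, depending only on
$P$, with the following property. If $\rho n\ge C_0\log n$ and $r>0$, then with
probability at least $1-2K/n-C_1/r$, all $t\in[K]$ satisfy
\[
  \abs{\pl_t-\lambda_t}\le r
  \qquad\text{and}\qquad
  \norm{\pv t-\ev t}_\infty\le\frac{C_2\sqrt{\log n}}{n\sqrt\rho}.
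\]
\end{theorem}

The choice $r=\sqrt{\log n}$ gives \cite[Theorem~3]{EBW} for every admissible
value of its parameters $\epsilon>2$ and $1<\xi<\epsilon/2$; see
Table~\ref{tab:compare}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & \cite[Theorem 3]{EBW} & Theorem~\ref{thm:main}\\
\midrule
assumption on $\rho n$ & $\Omega(\log^\epsilon n)$ & at least $C_0\log n$\\
$\abs{\pl_t-\lambda_t}$ & $O(\sqrt{\log n})$ & at most any given $r(n)\to\infty$\\
$\norm{\pv t-\ev t}_\infty$ & $O\big(\log^\xi n/(n\sqrt\rho)\big)$
  & $O\big(\sqrt{\log n}/(n\sqrt\rho)\big)$\\
\bottomrule
\end{tabular}
\caption{Bounds holding with high probability for all $t\in[K]$.}
\label{tab:compare}
\end{table}

We record the sizes of the quantities involved. Put $d=\rho n$. Then
$\abs{H_{ij}}\le1$ and $\sum_j\E H_{ij}^2\le d$. The nonzero eigenvalues of $M$
are $\lambda_t=\mu_td/K$ for $t\in[K]$. Each is at distance at least
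\[
  \delta=cd,\qquad\text{where } c=\frac1K\min_{t\in[K]}(\mu_t-\mu_{t+1})\in(0,1]
  \text{ and }\mu_{K+1}=0,
\]
from all other eigenvalues of $M$, including zero. Vectors in the range of $M$
are constant on each community, so
\begin{equation}
\label{eq:flat}
  \norm x_\infty\le\sqrt{K/n}\,\norm x_2\qquad\text{for $x$ in the range of $M$.}
\end{equation}
Set $L=60\sqrt{d\log n}$ and $\eta=L/\delta$. We take $C_0=(240/c)^2$, which
ensures that $d\ge\log n$ and $\eta\le1/4$. Let $\mathcal E$ be the event that
\begin{equation}
\label{eq:event}
  \norm H\le L\qquad\text{and}\qquad
  \norm{H^k\ev s}_\infty\le L^k\sqrt{K/n}\quad\text{for all $k\ge1$ and $s\in[K]$.}
\end{equation}
By Theorem~\ref{thm:powers} below, whose proof uses only
Lemma~\ref{lem:compare}, we have $\Prob(\mathcal E)\ge1-2K/n$. The two halves of
Theorem~\ref{thm:main} are deduced from this in Examples~\ref{ex:values}
and~\ref{ex:vectors}.

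The clustering algorithm of \cite{EBW} forms the matrix $\hat M$ by keeping the
$K$ terms of the spectral decomposition of $A$ whose eigenvalues are largest in
magnitude. It joins two nodes when their columns in $\hat M$ differ by less than
$\tau$ in $\infty$-norm, and it returns the connected components. The following
consequence, proved in Appendix~\ref{app:cluster}, contains
\cite[Lemma~1 and Theorem~4]{EBW}.

\begin{corollary}
\label{cor:cluster}
If $\rho n\ge C_0\log n$, then
$\max_{i,j}\abs{\hat M_{ij}-M_{ij}}=O(\sqrt{\rho\log n/n})$ with high
probability. If also $\tau=\omega(\sqrt{\rho\log n/n})$ and $\tau=o(\rho)$, then
the algorithm returns the true communities with high probability.
\end{corollary}

\section{Eigenvalue perturbation}
\label{sec:values}

The vector $\ev t$ is an approximate eigenvector of $M+H$ with residual
$H\ev t$. The following standard estimate bounds the perturbation in terms of
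that residual. Its first half is a case of the Davis--Kahan theorem.

\begin{theorem}[Residual bound]
\label{thm:residual}
Suppose that $\abs{\lambda_s-\lambda_t}\ge\delta>0$ for all $s\ne t$ and that
$\norm H\le\delta/4$. Then, writing $u=\ev t$,
\[
  \norm{\pv t-u}_2\le\frac{2\norm{Hu}_2}{\delta}
  \qquad\text{and}\qquad
  \abs{\pl_t-\lambda_t}\le2\abs{\langle u,Hu\rangle}+\frac{4\norm{Hu}_2^2}{\delta}.
\]
\end{theorem}

\begin{proof}
Let $b_s=\langle\pv s,u\rangle$. Since $(M+H-\lambda_tI)u=Hu$, we have
\[
  (\pl_s-\lambda_t)\,b_s=\langle\pv s,Hu\rangle\qquad\text{for all }s\in[n].
\]
For $s\ne t$, Weyl's theorem gives $\abs{\pl_s-\lambda_t}\ge3\delta/4$. Squaring
and summing over these $s$ yields $1-b_t^2\le2\norm{Hu}_2^2/\delta^2$. The first
claim follows because $\norm{\pv t-u}_2^2=2(1-b_t)\le2(1-b_t^2)$. We also get
$b_t\ge1/2$. The second claim then follows from the case $s=t$, whose right side
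equals $\langle u,Hu\rangle+\langle\pv t-u,Hu\rangle$.
\end{proof}

\header{Random perturbations.}
For eigenvalues, second moments suffice. Let $H$ be a symmetric random matrix
with $\abs{H_{ij}}\le1$ and $\sum_j\E H_{ij}^2\le d$ for all $i$. For a fixed
unit vector $u$, independence gives
\begin{equation}
\label{eq:second}
  \E\norm{Hu}_2^2=\sum_{i,j}u_j^2\,\E H_{ij}^2\le d,
  \qquad
  \E\langle u,Hu\rangle^2\le2\sum_{i,j}u_i^2u_j^2\,\E H_{ij}^2\le2.
\end{equation}

\begin{example}[Proof of the eigenvalue bound in Theorem~\ref{thm:main}]
\label{ex:values}
On $\mathcal E$ we have $\norm H\le\delta/4$, so Theorem~\ref{thm:residual}
applies to every $t\in[K]$. By \eqref{eq:second}, its upper bound for
$\abs{\pl_t-\lambda_t}$ is a random variable with mean at most $3+4/c$. By
Markov's inequality, the probability that one of these $K$ variables exceeds $r$
is at most $C_1/r$, where $C_1=K(3+4/c)$. \qed
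\end{example}

\section{Eigenvector perturbation}
\label{sec:vectors}

\header{The Neumann trick.}
We recall the expansion used in \cite{EKYY,EBW}. The eigenvector equation can be
written as $(I-H/\pl_t)\pv t=M\pv t/\pl_t$. Call this vector $w$. If
$\norm H<\abs{\pl_t}$, a geometric series inverts the matrix on the left, and so
\begin{equation}
\label{eq:neumann}
  \pv t=\sum_{k\ge0}(H/\pl_t)^kw,
  \qquad w=\sum_sa_s\ev s,
  \qquad a_s=\frac{\lambda_s}{\pl_t}\langle\pv t,\ev s\rangle.
\end{equation}
Only the scalars $a_s$ and $\pl_t$ depend on $H$ in a complicated way. It
remains to bound powers of $H$ applied to fixed vectors.

\header{Random perturbations.}
The next lemma is the heart of the proof.

\begin{lemma}[Comparison with a random graph]
\label{lem:compare}
Let $X$ be an $n\times n$ symmetric random matrix with $\abs{X_{ij}}\le1$ and
$\sum_j\E X_{ij}^2\le D$ for all $i$. Fix $u$ with $\norm u_\infty\le1$, an
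integer $k\ge1$ and an even integer $p\ge2$, and put $q=pk$. Then for every
$i\in[n]$,
\[
  \E\big[(X^ku)_i^p\big]\le ne^{2D}(q/e)^q.
\]
\end{lemma}

\begin{proof}
Let $B$ be the adjacency matrix of a random graph on $[n]$, with loops allowed,
in which each edge $ij$ is present independently with probability $\E X_{ij}^2$.
Let $\Delta=\max_i\sum_jB_{ij}$ be its maximum degree. For every integer
$m\ge1$,
\[
  \abs{\E X_{ij}^m}\le\E X_{ij}^2=\E B_{ij}^m,
\]
because the left side vanishes for $m=1$, and $\abs{X_{ij}}^m\le X_{ij}^2$ for
$m\ge2$. By independence, $\abs{\E f(X)}\le\E f(B)$ for every monomial $f$ in
the matrix entries. Now $(X^ku)_i^p$ is a sum of such monomials, each multiplied
by a product of entries of $u$. With $\mathbf 1$ the all-ones vector, it follows
that
\[
  \E\big[(X^ku)_i^p\big]\le\E\big[(B^k\mathbf 1)_i^p\big]\le\E\Delta^q,
\]
since $\norm{Bx}_\infty\le\Delta\norm x_\infty$ for all $x$. Finally,
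$y^q\le(q/e)^qe^y$ for $y\ge0$, and
\[
  \E e^\Delta\le\sum_i\prod_j\E e^{B_{ij}}
  =\sum_i\prod_j\big(1+(e-1)\E X_{ij}^2\big)\le ne^{2D}.\qedhere
\]
\end{proof}

Markov's inequality turns the lemma into both of the bounds in \eqref{eq:event}.

\begin{theorem}
\label{thm:powers}
Let $H$ be an $n\times n$ symmetric random matrix with $\abs{H_{ij}}\le1$ and
$\sum_j\E H_{ij}^2\le d$ for all $i$, where $d\ge\log n$. Put
$L=60\sqrt{d\log n}$ and fix $u\in\mathbb R^n$. With probability at least
$1-2/n$,
\[
  \norm H\le L\qquad\text{and}\qquad
  \norm{H^ku}_\infty\le L^k\norm u_\infty\quad\text{for all }k\ge1.
\]
\end{theorem}

\begin{proof}
Assume $\norm u_\infty=1$. Put $\ell=\log n$, $X=\sqrt{\ell/d}\,H$ and
$R=30\ell$. Lemma~\ref{lem:compare} applies with $D=\ell$. For
$q\in[2\ell,4\ell]$ we have $q/e\le e^{-3}R$, so the bound in the lemma is at
most $n^3e^{-3q}R^q\le n^{-3}R^q$.

For each $k\le\ell$, choose a multiple $q$ of $2k$ in $[2\ell,4\ell]$. The lemma
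with $p=q/k$ gives $\Prob(\abs{(X^ku)_i}>R^k)\le n^{-3}$. Hence, with
probability at least $1-1/n$, we have $\norm{X^ku}_\infty\le R^k$ for all
$k\le\ell$.

Next choose an even $q\in[2\ell,4\ell]$, and let $e_1,\dots,e_n$ be the standard
basis. The Frobenius norm dominates the spectral norm, so
$\norm X^q\le\sum_{i,j}(X^{q/2}e_j)_i^2$. The lemma with $p=2$ bounds the mean
of each term by $n^{-3}R^q$. Hence $\norm X\le R$ with probability at least
$1-1/n$. In that case every $k>\ell$ satisfies
$\norm{X^ku}_\infty\le R^k\norm u_2\le R^k\sqrt n\le(2R)^k$.

Since $2R\sqrt{d/\ell}=L$, the theorem follows on undoing the scaling.
\end{proof}

\begin{example}[Proof of the eigenvector bound in Theorem~\ref{thm:main}]
\label{ex:vectors}
Work on $\mathcal E$ and fix $t\in[K]$. By Weyl's theorem $\pl_t\ge3\delta/4$,
so $L/\pl_t\le4\eta/3\le1/3$. Thus \eqref{eq:neumann} applies, and
$\sum_{k\ge1}(L/\pl_t)^k\le2\eta$. Since $w=\pv t-H\pv t/\pl_t$,
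Theorem~\ref{thm:residual} gives
\[
  \norm{w-\ev t}_2\le2\eta+4\eta/3\le4\eta.
\]
In particular $\norm w_2\le2$. As $a_s=0$ for $s>K$, we get
$\sum_s\abs{a_s}\le2\sqrt K$. The vector $w-\ev t$ lies in the range of $M$, so
\eqref{eq:flat} and \eqref{eq:event} yield
\begin{align*}
  \norm{\pv t-\ev t}_\infty
  &\le\norm{w-\ev t}_\infty
     +\sum_{s\le K}\abs{a_s}\sum_{k\ge1}\frac{\norm{H^k\ev s}_\infty}{\pl_t^{\,k}}\\
  &\le\sqrt{K/n}\,\big(4\eta+4\sqrt K\,\eta\big)
  \le\frac{8K\eta}{\sqrt n}
  =\frac{480K}{c}\cdot\frac{\sqrt{\log n}}{n\sqrt\rho}.
\end{align*}
This completes the proof of Theorem~\ref{thm:main}. \qed
\end{example}

\appendix

\section{Regarding the clustering algorithm}
\label{app:cluster}

\begin{proof}[Proof of Corollary~\ref{cor:cluster}]
Work on $\mathcal E$. Weyl's theorem gives $\pl_t\ge3\delta/4$ for $t\le K$ and
$\abs{\pl_t}\le\delta/4$ for $t>K$. Therefore
$\hat M_{ij}=\sum_{t\le K}\pl_t\pv t_i\pv t_j$. The factors of
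$\lambda_t\ev t_i\ev t_j$ have sizes $O(d)$, $O(n^{-1/2})$ and $O(n^{-1/2})$. By
Weyl's theorem and Example~\ref{ex:vectors}, the perturbation changes them by
$O(\eta d)$, $O(\eta n^{-1/2})$ and $O(\eta n^{-1/2})$. So every entry of
$\hat M-M$ is $O(\eta d/n)=O(\sqrt{\rho\log n/n})$.

Columns of $M$ from the same community are equal. Columns from different
communities are $\Omega(\rho)$ apart in $\infty$-norm, because the invertible
matrix $P$ has distinct columns. For large $n$, the algorithm therefore joins
two nodes exactly when they share a community.
\end{proof}

\section{Results concerning general perturbations}

In \cite{EBW} the eigenvector bound for the blockmodel is derived from a general
probabilistic estimate (Theorem~10 there) and a general deterministic one
(Theorem~9 there). We treat both here. We do not revisit the general eigenvalue
bounds of that paper, whose proofs are already short, or the supplementary
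localized estimates in its appendix, which its main results do not use.

\subsection{The series bound}

\begin{theorem}
\label{thm:series}
Let $H$ be an $n\times n$ symmetric random matrix, and let $\gamma>0$ satisfy
$\E\abs{H_{ij}/\gamma}^p\le1/n$ for all $p\ge2$. Fix $u\in\mathbb R^n$, $T>0$
and $\kappa\in(0,1)$. With probability at least $1-ne^{-T/5}$, every
$\lambda>\max\{\gamma T,\norm H\}$ satisfies
\[
  \sum_{k\ge1}\norm{(H/\lambda)^ku}_\infty
  \le\frac{\gamma T}{\lambda-\gamma T}\,\norm u_\infty
  +\frac{\norm{H/\lambda}^{\lfloor\kappa T/8+1\rfloor}}{1-\norm{H/\lambda}}\,\norm u_2.
\]
\end{theorem}

Taking $T=(\log n)^\xi$ gives \cite[Theorem~10]{EBW} with the same constants.
The failure probability stated there equals $n\big(\frac{1+\kappa}2\big)^{T/4}$,
which exceeds $ne^{-T/5}$. (The hypothesis printed there as
$\gamma<\lambda(\log n)^\xi$ appears in the proof in its intended form,
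$\gamma<\lambda(\log n)^{-\xi}$.)

\begin{proof}
Assume $\norm u_\infty=1$ and put $X=H/\gamma$. It suffices to show that, with
the stated probability, $\norm{X^ku}_\infty\le T^k$ for $1\le k\le T/8$. Indeed,
we then bound the $k$th term by $(\gamma T/\lambda)^k$ for $k\le\kappa T/8$ and
by $\norm{H/\lambda}^k\norm u_2$ for larger $k$, and sum two geometric series.

We may assume that $T\ge8$ and $n\le e^{T/5}$, since otherwise there is nothing
to show. Letting $p\to\infty$ in the hypothesis gives $\abs{X_{ij}}\le1$ almost
surely, so Lemma~\ref{lem:compare} applies with $D=1$. For $k\le T/8$, choose a
multiple $q$ of $2k$ in $[3T/4,T]$. Then
\[
  \Prob\big(\abs{(X^ku)_i}>T^k\big)\le ne^2\Big(\frac q{eT}\Big)^q
  \le ne^{2-3T/4}\le e^{2-11T/20}.
\]
The sum over $i$ and $k$ is at most $ne^{-T/5}\cdot(T/8)e^{2-7T/20}$, and
$(T/8)e^{2-7T/20}<1$ for $T\ge8$.
\end{proof}

\subsection{The deterministic bound}

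The inequality in \cite[Theorem~9]{EBW} bounds $\abs{\pv t_i-\ev t_i}$ by a
linear combination of the numbers $\abs{\ev s_i}$ and
\[
  \zeta_i^{(s)}=\Big|\sum_{k\ge1}\big((H/\lambda_t)^k\ev s\big)_i\Big|,
\]
in which the terms with $s\ne t$ carry a factor $\abs{\lambda_s}$. As printed,
it is false. Take $t=1$, $i=3$ and
\[
  M=\begin{pmatrix}10&0&0\\0&0&0\\0&0&0\end{pmatrix},\qquad
  H=\begin{pmatrix}0&1&-1/10\\1&0&1\\-1/10&1&0\end{pmatrix},\qquad
  x=\begin{pmatrix}10\\1\\0\end{pmatrix}.
\]
Here $\ev1=\pm e_1$ and $(10I-H)x=99e_1$. Thus $\ev1_3=\zeta^{(1)}_3=0$, and the
inequality asserts that $\pv1_3=0$. The last row of $M+H$ would then force
$\pv1$ to be parallel to $x$. But $(M+H)x=(101,10,0)^\top$, so $x$ is not an
eigenvector.

The remedy is to take absolute values term by term and to evaluate the series at
a lower bound for $\abs{\pl_t}$. With this change the multiplicity factors of
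the original statement can also be dropped.

\begin{theorem}
\label{thm:general}
Let $M$ and $H$ be any real symmetric matrices, and let $\delta_s$ be the
distance from $\lambda_s$ to the nearest different eigenvalue of $M$ (infinite
if there is none). Given $\pv1,\dots,\pv n$, the eigenvectors $\ev1,\dots,\ev n$
can be chosen so that, for every $t$ with
$\lambda^*:=\abs{\lambda_t}-\norm H>\norm H$ and every $i$,
\begin{align*}
  \abs{\pv t_i-\ev t_i}
  &\le\abs{\ev t_i}\Big(\frac{4\norm H^2}{\delta_t^2}+\frac{\norm H}{\lambda^*}\Big)
   +\frac{\abs{\lambda_t}}{\lambda^*}Z_i^{(t)}\\
  &\qquad+\frac{2\sqrt2\,\norm H}{\lambda^*}
   \sum_{s\ne t}\frac{\abs{\lambda_s}}{\max\{\delta_s,\delta_t\}}
   \big(\abs{\ev s_i}+Z_i^{(s)}\big),
\end{align*}
where $Z_i^{(s)}=\sum_{k\ge1}\abs{((H/\lambda^*)^k\ev s)_i}$.
\end{theorem}

\begin{proof}
For each eigenspace of $M$, let $\tilde U$ have as columns the vectors $\pv s$
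with the corresponding indices. By the polar decomposition, the eigenspace has an
orthonormal basis $U$ for which $S=U^\top\tilde U$ is symmetric and positive
semidefinite. Take its columns as the vectors $\ev s$. Since $\norm S\le1$, the
matrix $S-S^2$ is also positive semidefinite.

Weyl's theorem gives $\norm{(M-\lambda_sI)\pv s}_2\le2\norm H$. So the component
of $\pv s$ orthogonal to the eigenspace of $\lambda_s$ has norm at most
$2\norm H/\delta_s$. Writing $b_{st}=\langle\ev s,\pv t\rangle$, we obtain
\[
  b_{ss}=S_{ss}\ge(S^2)_{ss}=\norm{U^\top\pv s}_2^2\ge1-4\norm H^2/\delta_s^2.
\]
The $n\times n$ matrix $(b_{st})$ is orthogonal. For $s\ne t$ it follows that
\[
  b_{st}^2\le\min\{1-b_{ss}^2,\,1-b_{tt}^2\}
  \le\frac{8\norm H^2}{\max\{\delta_s,\delta_t\}^2}.
\]
Since $\abs{\pl_t}\ge\lambda^*>\norm H$, the expansion \eqref{eq:neumann} holds.
Its coefficients $a_s=\lambda_sb_{st}/\pl_t$ satisfy
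\[
  \abs{a_s}\le\frac{\abs{\lambda_s}\,\abs{b_{st}}}{\lambda^*}\quad\text{for all }s,
  \qquad
  \abs{a_t-1}\le(1-b_{tt})+\frac{\norm H}{\lambda^*}.
\]
Substituting these estimates into
\[
  \abs{\pv t_i-\ev t_i}\le\abs{a_t-1}\,\abs{\ev t_i}+\abs{a_t}Z_i^{(t)}
  +\sum_{s\ne t}\abs{a_s}\big(\abs{\ev s_i}+Z_i^{(s)}\big),
\]
which is the triangle inequality applied to \eqref{eq:neumann}, proves the
theorem.
\end{proof}

\end{document}
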